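\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{defn}[equation]{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Mn}{\mathbf{M}^n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\parl}{par}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{A short proof of partial smoothness of the numerical radius at
strongly certified disk matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
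\maketitle

\begin{abstract}
A disk matrix is one whose field of values is a disk centered at zero.
Lewis and Overton proved that, around any $n$-by-$n$ disk matrix satisfying a
nondegeneracy condition now called strong certification, the disk matrices form
an analytic manifold of real codimension $2n$, relative to which the numerical
radius is partly smooth. We prove their theorem in full, with its formulas for
the tangent space, normal space and subdifferential, by applying the implicit
function theorem once to a characteristic polynomial. No eigenvalue is
differentiated. We also verify the condition in a few lines for matrices whose
nonzero entries are exactly those on the first superdiagonal. Lastly, using a
known factorization theorem, we show that the condition holds densely among
disk matrices, which therefore form a semi-algebraic set of dimension
$2n^2-2n$.
\end{abstract}

\section{Introduction: disk matrices}

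Let $\Mn$ be the space of complex $n$-by-$n$ matrices. The field of values and
the numerical radius of $X\in\Mn$ are
\[
W(X)=\{u^*Xu : u\in\C^n,\ \|u\|=1\},
\qquad
r(X)=\max\{|z| : z\in W(X)\}.
\]
The classical bound $\|X^k\|_2\le 2r(X)^k$ makes $r$ a natural objective when
one wants to limit the transient growth of a linear iteration. Lewis and
Overton \cite{LO} observed that the resulting minimizers often lie in the set
$\cA$ of \emph{disk matrices}, those $X$ for which $W(X)$ is a disk centered at
zero, possibly of radius zero.

Their explanation rests on partial smoothness \cite{Lewis}. Their main theorem
\cite[Theorem 7.4]{LO}\footnote{Result numbers from \cite{LO}, and our
description of its proofs, refer to the arXiv version of January 2019.}
concerns disk matrices $X$ such that, for all complex $w$ of modulus one, the
Hermitian part of $w^*X$ has a simple largest eigenvalue, with an eigenvector
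given by $n$ linearly independent polynomials in $w$ of degree below $n$.
Around such a matrix, $\cA$ is an analytic manifold of codimension $2n$, and
$r$ is partly smooth relative to it. Han and Lewis \cite{HL} named these
matrices \emph{strongly certified}, showed that they form a relatively open
subset of $\cA$, and conjectured a converse. For the theorem itself they rely
on \cite{LO}, and we know of no other proof.

The proof in \cite{LO} begins with matrices whose field of values is the unit
disk. It describes them locally by $2n+1$ eigenvalue equations, one for each of
$2n+1$ sample values of $w$, and counts the zeros of a determinant to show that
the samples suffice. Analytic perturbation theory gives the gradients of these
equations, and a duality argument with a second count of zeros shows that the
gradients are independent. Two further results pass from the resulting manifold
to the cone that it generates. Continuity of the subdifferential has a separate
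proof by sequences, and finally the normal space is compared with the
subdifferential.

Our approach is to differentiate the determinant itself, treating the radius as
an unknown. The $2n+1$ coefficients of this trigonometric polynomial in $w$
give polynomial equations that locally define the graph of $r$ over $\cA$.
Their derivative is expressed by an adjugate matrix, and that adjugate is a
scalar multiple of a subgradient of $r$. One application of the implicit
function theorem therefore produces the manifold, its normal space and the
analyticity of $r$ together, while continuity of the subdifferential can be
read off the adjugate. The analytic perturbation theory, the sampling, both
counts of zeros, the duality argument and the cone construction all drop out.

The determinant is an old tool. It is Kippenhahn's polynomial \cite{Kip}, and
its trigonometric form is familiar from work on Anderson's theorem about
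circular fields of values (see \cite{GW,TY}). From \cite{LO} we keep the
description of the subdifferential and of its parallel subspace, the use of a
spectral gap to identify a root of the determinant as the largest eigenvalue,
and the choice of matrix entries for the dimension count. These steps are
proved again below. The outside results needed for the main theorem are all
textbook ones: the Toeplitz--Hausdorff theorem, the subdifferential of a
support function, continuity of eigenvalues, Jacobi's formula and the implicit
function theorem.

Section \ref{prelim} fixes notation and recalls two standard formulas.
Sections \ref{char} and \ref{main} contain the proof. Section
\ref{applications}, on which the proof does not depend, treats superdiagonal
matrices, the Crouzeix parametrization and the dimension of $\cA$.

\section{Support functions and subgradients} \label{prelim}

We give $\Mn$ the inner product $\ip{Y}{Z}=\RE\tr(Y^*Z)$ and the induced norm.
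In this space, spans, dimensions and analyticity are understood over $\R$. The
subdifferential of the norm $r$ is
\[
\partial r(Y)=\{V\in\Mn : \ip{V}{Z-Y}\le r(Z)-r(Y)\ \text{for all}\ Z\in\Mn\},
\]
and $\parl\partial r(Y)$ denotes the span of the differences of its elements.
As in \cite{Lewis,LO}, we say that $r$ is \emph{partly smooth} at $X\in\cA$
relative to $\cA$ when, around $X$, the set $\cA$ is a $C^2$ manifold on which
$r$ is $C^2$ and $\partial r$ is continuous, and the normal space $N_{\cA}(X)$
equals $\parl\partial r(X)$. Continuity of $\partial r$ refers to the Hausdorff
metric.

Write $\T$ for the unit circle, $\Phi(Y)=\frac12(Y+Y^*)$ for the Hermitian part
of $Y$, and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of a Hermitian
matrix. For $w\in\T$ and any unit vector $u$,
\begin{equation} \label{pairing}
\ip{wuu^*}{Y}=\RE(w^*u^*Yu)=u^*\Phi(w^*Y)u.
\end{equation}
Maximizing over $u$ shows that $\lambda_1(\Phi(w^*Y))$ is the support function
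of $W(Y)$ in the direction $w$. The compact set $W(Y)$ is convex, by the
Toeplitz--Hausdorff theorem, so
\begin{equation} \label{disk}
Y\in\cA\ \text{and}\ r(Y)=t
\quad\Longleftrightarrow\quad
\lambda_1\big(\Phi(w^*Y)\big)=t\ \text{for all}\ w\in\T.
\end{equation}
Maximizing over both $u$ and $w$ shows that $r$ is the support function of the
compact set of matrices $wuu^*$. The subdifferential of the support function of
a compact set is the convex hull of the maximizers
\cite[Corollary 23.5.3]{Rock}. Hence, for $Y\in\cA$,
\begin{equation} \label{subdiff}
\partial r(Y)=\conv\big\{wuu^* : w\in\T,\ \|u\|=1,\ \Phi(w^*Y)u=r(Y)u\big\}.
\end{equation}

\section{The characteristic polynomial at disk matrices} \label{char}

For $Y\in\Mn$, $t\in\R$ and $w\in\T$, set
\[
P(Y,t)(w)=\det\big(tI-\Phi(w^*Y)\big).
\]
The matrix here is Hermitian, with entries that are linear combinations of
$w^{-1}$, $1$ and $w$. Thus $P(Y,t)$ lies in the space $\cP$ of real
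trigonometric polynomials of degree at most $n$. With $w=e^{i\theta}$, this
space has the orthogonal basis $1,\cos k\theta,\sin k\theta$ ($1\le k\le n$).
We have defined a polynomial map between real vector spaces,
\[
P\colon\Mn\times\R\to\cP, \qquad \dim\cP=2n+1.
\]

To illustrate, when $n=2$ we have
\[
P(Y,t)(w)=t^2+\tfrac14\big(|\tr Y|^2-\|Y\|^2\big)
-t\RE(w^{-1}\tr Y)+\tfrac12\RE(w^{-2}\det Y).
\]
For $t>0$, the equation $P(Y,t)=0$ says that $Y$ is nilpotent and
$t=\frac12\|Y\|$. Four of its five real components define the disk matrices,
and the fifth computes their radius.

Following \cite{HL}, call $X$ \emph{separated} if the largest eigenvalue of
$\Phi(w^*X)$ is simple for every $w\in\T$. We need just one preparatory result.

\begin{prop}[A local equation for disk matrices] \label{local}
Let $n\ge2$, and let $X\in\cA$ be separated, with $r(X)=\rho$.
\begin{enumerate}
\item[\rm(i)] For $(Y,t)$ near $(X,\rho)$, we have $P(Y,t)=0$ if and only if
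$Y\in\cA$ and $t=r(Y)$.
\item[\rm(ii)] The restriction of $\partial r$ to $\cA$ is continuous around
$X$.
\item[\rm(iii)] A pair $(Z,s)$ lies in the kernel of the derivative
$DP(X,\rho)$ if and only if $\ip{V}{Z}=s$ for all $V\in\partial r(X)$.
\end{enumerate}
\end{prop}

\begin{proof}
By continuity of eigenvalues and compactness of $\T$, every pair $(Y,t)$ near
$(X,\rho)$ satisfies $t>\lambda_2(\Phi(w^*Y))$ for all $w\in\T$. If such a $t$
is an eigenvalue of $\Phi(w^*Y)$, then it is the largest, and it is simple. Now
(i) follows from (\ref{disk}).

Take $Y\in\cA$ near $X$, and $w\in\T$. Since $r$ is continuous, the previous
paragraph shows that the Hermitian matrix $M=r(Y)I-\Phi(w^*Y)$ has null space
$\C u$ for a unit vector $u$. Diagonalizing $M$ gives $\adj M=c\,uu^*$, where
$c\ne0$ is the product of the other eigenvalues. So (\ref{subdiff}) becomes
\[
\partial r(Y)=\conv\{V_Y(w) : w\in\T\},
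\quad\text{where}\quad
V_Y(w)=wuu^*=w\,\frac{\adj M}{\tr\adj M}.
\]
The last expression is continuous in $(Y,w)$, and hence continuous in $Y$
uniformly over $w\in\T$. The Hausdorff distance between $\partial r(Y)$ and
$\partial r(Y')$ is at most $\max_w\|V_Y(w)-V_{Y'}(w)\|$, so (ii) follows.

Finally, Jacobi's formula says that the derivative of the determinant at $M$ is
$E\mapsto\tr\big((\adj M)E\big)$. Taking $Y=X$ and $E=sI-\Phi(w^*Z)$, and using
(\ref{pairing}), we obtain
\[
\big(DP(X,\rho)(Z,s)\big)(w)=c\,\big(s-\ip{V_X(w)}{Z}\big).
\]
The factor $c$ is nonzero for each $w$, and (iii) follows.
\end{proof}

\section{Partial smoothness} \label{main}

For $w\in\T$, let $f(w)=(w,w^2,\ldots,w^n)^T$ and $F(w)=wf(w)f(w)^*$, so that
$F(w)$ has $(j,k)$ entry $w^{1+j-k}$.

\begin{defn}
A matrix $X\in\Mn$ is \emph{strongly certified} by an invertible matrix
$G\in\Mn$ if, as $w$ ranges over $\T$, the largest eigenvalue of $\Phi(w^*X)$
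is constant and simple, and has $Gf(w)$ as an eigenvector.
\end{defn}

This is exactly the hypothesis of \cite[Theorem 7.4]{LO}, which we now prove.

\begin{thm}[Lewis and Overton] \label{theorem}
Let $X\in\Mn$ be strongly certified by $G$, and set
\[
L=G\big(\spn\{F(w) : w\in\T\}\big)G^*.
\]
Then $X\in\cA$, and around $X$ the set $\cA$ is an analytic manifold of
codimension $2n$, on which $r$ is analytic and $\partial r$ is continuous. The
tangent space, normal space and subdifferential at $X$ are
\begin{align*}
T_{\cA}(X) &= \R X+L^\perp,\\
N_{\cA}(X) &= X^\perp\cap L=\parl\partial r(X),\\
\partial r(X) &= G\big(\conv\{\|Gf(w)\|^{-2}F(w) : w\in\T\}\big)G^*.
\end{align*}
In particular, $r$ is partly smooth at $X$ relative to $\cA$.
\end{thm}

\begin{proof}
By (\ref{disk}), $X$ is a separated disk matrix. If $n=1$, then $\cA=\{0\}$,
$r=|\cdot|$ and $F(w)=w$, and every claim is immediate. Assume $n\ge2$, so that
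$X\ne0$ and $\rho=r(X)>0$. Proposition \ref{local}(ii) gives the continuity of
$\partial r$.

The formula for $\partial r(X)$ is (\ref{subdiff}) with $u=Gf(w)/\|Gf(w)\|$,
and it shows that $\partial r(X)$ spans $L$. Every $V\in\partial r(X)$ has
$\ip{V}{X}=\rho$, so a linear combination of subgradients is orthogonal to $X$
exactly when its coefficients sum to zero. Thus the subspace
$N=\parl\partial r(X)$ satisfies
\[
N=X^\perp\cap L, \qquad N^\perp=\R X+L^\perp.
\]
The entries of $F(w)$ include $1,w,\ldots,w^n$, so its real coordinates include
the $2n+1$ linearly independent functions $1,\cos k\theta,\sin k\theta$. Since
$G$ is invertible, it follows that $\dim L\ge2n+1$, and so $\dim N\ge2n$.

By Proposition \ref{local}(iii),
\begin{equation} \label{kernel}
DP(X,\rho)(Z,s)=0 \quad\Longrightarrow\quad Z\in N^\perp.
\end{equation}
If in addition $Z\in N$, then $Z=0$, and then $s=0$ by (iii) again. Hence
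$DP(X,\rho)$ is injective on $N\times\R$. Its target $\cP$ has dimension only
$2n+1$, so $\dim N=2n$ and $DP(X,\rho)$ maps $N\times\R$ bijectively onto
$\cP$.

By the analytic implicit function theorem, the zeros of $P$ near $(X,\rho)$ are
therefore the pairs
\[
\big(X+Z+\nu(Z),\ \tau(Z)\big) \qquad (Z\in N^\perp\ \text{small}),
\]
for analytic maps $\nu$ into $N$ and $\tau$ into $\R$, with $\nu(0)=0$ and
$\tau(0)=\rho$. By Proposition \ref{local}(i) and the continuity of $r$, the
set $\cA$ coincides around $X$ with the graph $\{X+Z+\nu(Z)\}$. This is an
analytic manifold of codimension $2n$, on which $r$ is the analytic function
$\tau(Z)$. Differentiating the identity $P(Y,r(Y))=0$ along $\cA$ at $X$ and
using (\ref{kernel}) gives $T_{\cA}(X)\subset N^\perp$. Both spaces have
codimension $2n$, so $T_{\cA}(X)=N^\perp$ and $N_{\cA}(X)=N$.
\end{proof}

\section{Strongly certified matrices} \label{applications}

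We turn to matrices that satisfy the hypothesis of Theorem \ref{theorem}.
Throughout this section, $n\ge2$.

\subsection{Superdiagonal matrices}

In \cite[Section 8.2]{LO}, the next result is reached through the Crouzeix
parametrization, by solving a nonlinear recursion. The classical rotational
symmetry of weighted shifts (see, for example, \cite{Stout}) gives it directly.

\begin{prop}
If the nonzero entries of $X\in\Mn$ are exactly the entries $X_{j,j+1}$
$(1\le j<n)$, then $X$ is strongly certified. Hence $r$ is partly smooth at $X$
relative to $\cA$.
\end{prop}

\begin{proof}
Write $X=DAD^*$, where $D$ is diagonal and unitary and $A$ has entries
$|X_{jk}|$. The unitary matrix $D_w=\Diag f(w)$ satisfies $w^*A=D_wAD_w^*$, so
\[
\Phi(w^*X)=(DD_w)\,\Phi(A)\,(DD_w)^*.
\]
The matrix $\Phi(A)$ is entrywise nonnegative and irreducible. By the
Perron--Frobenius theorem, its largest eigenvalue is simple and has an
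eigenvector $g$ with positive entries. Since $DD_wg=D(\Diag g)f(w)$, we can
take $G=D\Diag g$.
\end{proof}

\subsection{Matrices in factored form}

The next observation is the computation behind \cite[Proposition 8.2]{LO},
allowing rectangular factors.

\begin{prop} \label{factored}
Let $C$ and $S$ be $m$-by-$n$ matrices with $C^*C+S^*S=I$. Suppose that, for
some invertible $G\in\Mn$, the null space of $C-wS$ is $\C Gf(w)$ for all
$w\in\T$. Then $X=2S^*C$ is strongly certified by $G$.
\end{prop}

\begin{proof}
The matrix $I-\Phi(w^*X)=(C-wS)^*(C-wS)$ is positive semidefinite, with null
space $\C Gf(w)$.
\end{proof}

Choosing $C=U\cos B$ and $S=\sin B$, with $U$ unitary and $B$ Hermitian, gives
the form $X=2(\sin B)U(\cos B)$ that Crouzeix \cite{Cro}, building on Ando
\cite{Ando}, used to parametrize disk matrices. With this choice, Proposition
\ref{factored} and Theorem \ref{theorem} yield \cite[Theorem 8.3]{LO}.

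\subsection{The dimension of the set of disk matrices}

Lewis and Overton classify the three-by-three disk matrices and deduce that
they form a set of dimension $12$ \cite[Section 9]{LO}. We can compute the
dimension for every $n$ without a classification, using a rank-deficient
version of the matrix Fej\'er--Riesz theorem \cite[Theorem 1]{EL}. In
transposed form, it says that if an $n$-by-$n$ matrix trigonometric polynomial
$H(w)$ of degree $d$ is positive semidefinite and of rank $k$ for almost all
$w\in\T$, then $H(w)=Q(w)^*Q(w)$ on $\T$ for some $k$-by-$n$ matrix polynomial
$Q$ of degree $d$.

\begin{thm}[Density and dimension]
For $n\ge2$, the set $\cM$ of strongly certified matrices is dense in $\cA$,
and the semi-algebraic set $\cA$ has dimension $2n^2-2n$.
\end{thm}

\begin{proof}
Both sets are invariant under positive scaling, so for density it suffices to
approximate a matrix $X\in\cA$ with $r(X)=1$. The matrix $I-\Phi(w^*X)$ is then
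positive semidefinite and singular on $\T$, and its rank is constant outside a
finite set. Factoring it as above, and adding zero rows if necessary, we obtain
$(n-1)$-by-$n$ matrices $C$ and $S$ with
\[
I-\Phi(w^*X)=(C-wS)^*(C-wS) \qquad (w\in\T).
\]
Comparing coefficients gives $C^*C+S^*S=I$ and $X=2S^*C$.

For any pair $(C',S')$ of this size, the signed maximal minors of $C'-wS'$ form
a vector in its null space. They are polynomials in $w$ of degree below $n$, so
we can write this vector as $w^{-1}G'f(w)$. If $G'$ is invertible, then the
vector is nonzero for all $w\in\T$, so $C'-wS'$ has rank $n-1$ and null space
$\C G'f(w)$. Now $\det G'$ is a polynomial in the entries of $(C',S')$. It is
not identically zero, because for $C'=[\,0\ \ I\,]$ and $S'=[\,I\ \ 0\,]$ the
minors are $\pm1,\pm w,\ldots,\pm w^{n-1}$. Hence there are pairs
$(C_i,S_i)\to(C,S)$ whose matrices $G_i$ are invertible. The matrices
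$R_i=(C_i^*C_i+S_i^*S_i)^{-1/2}$ exist for large $i$ and converge to $I$.
Proposition \ref{factored}, applied to $C_iR_i$, $S_iR_i$ and $R_i^{-1}G_i$,
shows that the matrices $2R_iS_i^*C_iR_i$ lie in $\cM$, and they converge to
$X$.

The sets $\cM$ and $\cA$ are semi-algebraic by the Tarski--Seidenberg theorem.
They have the same dimension, since taking the closure of a semi-algebraic set
preserves its dimension \cite[Proposition 2.8.2]{BCR}. By Theorem
\ref{theorem}, $\cA$ is a manifold of dimension $2n^2-2n$ around every point of
the nonempty set $\cM$. Thus $\dim\cM\le2n^2-2n\le\dim\cA$, and equality holds
throughout.
\end{proof}

\section{Concluding remarks}

Apart from supplying the explicit formulas, the matrix $G$ enters the proof of
Theorem \ref{theorem} only through the inequality $\dim N\ge2n$. The same
proof therefore shows that, for $n\ge2$, every separated disk matrix $X$
satisfies $\dim\partial r(X)\le2n$, and that $r$ is partly smooth at $X$
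relative to $\cA$ whenever equality holds. Separation alone is not enough:
\cite[Proposition 9.15]{LO} exhibits separated three-by-three disk matrices
at which the subdifferential has dimension $4$ and partial smoothness relative
to $\cA$ fails. We have not revisited the three-by-three classification, nor
addressed the converse conjectured in \cite{HL}.

\end{document}
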